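\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bphi}{\bm{\phi}}

\begin{document}

\title{A Short Proof of the Descent Relation for Deep-Relative-Trust Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion based on deep relative trust (DRT) is a decentralized learning strategy whose combination weights are computed from the agents' iterates. Li, Fainman and Vlaski state that its network centroid descends in expectation wherever the squared gradient norm exceeds a multiple of the step-size. We give a short, self-contained proof of this descent relation, built from one contraction estimate and one Taylor bound. The statement as printed is false, so we prove it in corrected form, with the same centroid, threshold and constants. Counterexamples show that none of our three corrections can be dropped.
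\end{abstract}

\section{Introduction}
Consider $K\ge2$ agents with local risks $J_k:\mathbb{R}^M\to\mathbb{R}$, who cooperate over a graph to minimize
\begin{equation}
J(w)\triangleq\frac1K\sum_{k=1}^K J_k(w).
\end{equation}
In the diffusion strategy~\cite{Sayed}, each agent takes a stochastic gradient step of size $\mu$ and then averages the result with its neighbors. Schemes of this kind are well understood when the averaging weights are prescribed~\cite{Nedic,Lian,VS}. For a fixed matrix, Vlaski and Sayed~\cite[Thm.~2]{VS} show that a weighted centroid descends, on average, over the region where $\|\nabla J\|^2$ is at least of order $\mu$. State-dependent communication is treated in~\cite{Lobel} for convex costs. Du and Wai~\cite{DuWai} handle slowly adapted weights and exact gradients, using the Lipschitz dependence of the Perron vector on the matrix.

In the DRT diffusion algorithm of Li, Fainman and Vlaski~\cite{LFV}, the weights are recomputed at every step from noisy iterates. Their main result~\cite[Thm.~1]{LFV} asserts that, for identical risks and small $\mu$, a centroid $\bw_{c,i}$ satisfies
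\begin{equation}\label{eq:printed}
\E\{J(\bw_{c,i})\mid\bw_{c,i-1}\}\le J(\bw_{c,i-1})
\end{equation}
whenever
\begin{equation}\label{eq:large}
\|\nabla J(\bw_{c,i-1})\|^2\ge\mu\frac{c_2}{c_1}\Big(1+\frac1\pi\Big),
\end{equation}
with constants $c_1,c_2$ and a parameter $\pi\in(0,1)$. The only earlier argument we know of is in the appendix of~\cite{LFV}. It imports the centroid from~\cite{Tsitsiklis}, derives and unrolls a recursion for the deviation from that centroid, bounds two perturbation terms, and finishes with two steps from~\cite{VS}. It also treats the centroid weights as known before the next gradient is drawn. They are not, since they depend on all later iterates.

In this work, we compare everything with one \emph{fixed} weight vector. This is possible because, when the agents agree, the DRT matrix does not depend on the point at which they agree. A single contraction estimate then constructs the centroid, bounds the disagreement and controls the dependence on the future. One Taylor bound gives descent. No lemma from~\cite{LFV,VS,Tsitsiklis} is used, and the noise may be correlated across agents.

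We do not prove \eqref{eq:printed} as printed, because it is false. Theorem~\ref{thm} makes three corrections:
\begin{enumerate}
\item It excludes an event of probability $O(\sqrt\mu)$. This is unnecessary for bounded noise and a deterministic start.
\item It conditions on the current iterates rather than on their centroid, which can reveal future noise.
\item It requires the stabilizing constant $\kappa$ in the weights to be positive, whereas \cite{LFV} also allows $\kappa=0$.
\end{enumerate}
Section~\ref{sec:ex} shows that each correction is needed. Corollary~\ref{cor} treats the averaged form of the relation found in the appendix of~\cite{LFV}. The proof of Theorem~\ref{thm} depends on neither.

Our tools are classical. The contraction is the Markov--Doeblin argument~\cite{Seneta}, the telescoping series comes from the perturbation theory of Markov chains~\cite{Mitrophanov}, and the disagreement is unrolled as in~\cite{Nedic,LFV}. The Taylor step and the form of \eqref{eq:large} go back to~\cite{VS}.

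\section{DRT Diffusion}
Let $C=[c_{\ell k}]$ be nonnegative, with $c_{\ell k}>0$ exactly when $\ell$ lies in the neighborhood $\mathcal N_k$. Fix $N\ge1$ and $\kappa>0$. A network state is a matrix $W=[w_1,\dots,w_K]\in\mathbb{R}^{M\times K}$ whose rows are grouped into $L$ layers. For layer $p$, agent $k$ gives each neighbor $\ell\ne k$ the score
\begin{equation}\label{eq:score}
b_{\ell k}^{(p)}=\frac{c_{\ell k}}{\|w_\ell^{(p)}\|^2+\kappa}
\prod_{j\ne p}\bigg(1+\frac{\|w_k^{(j)}-w_\ell^{(j)}\|^2}{\|w_\ell^{(j)}\|^2+\kappa}\bigg).
\end{equation}
It clips these scores at $N$ times their minimum, gives itself $c_{kk}$ times the mean clipped score, and normalizes the total to one. The result is column $k$ of a matrix $A^{(p)}(W)$. This is the rule of~\cite{LFV} after cancelling common factors.

Products with weights are taken layer by layer, and we suppress the index $p$. Norms are Euclidean or Frobenius; for weights we take the maximum over layers. Thus $\|Wv\|\le\|W\|\|v\|$, and $\|v\|\le1$ for probability vectors. Let $\bH_i$ have columns $\widehat{\nabla J}_k(\bw_{k,i-1})$. From a square-integrable $\bW_0$, the algorithm runs
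\begin{equation}\label{eq:rec}
\bW_i=(\bW_{i-1}-\mu\bH_i)\bA_{i-1},\qquad \bA_i\triangleq A(\bW_i),
\end{equation}
with the indexing of the appendix of~\cite{LFV}. Constants in $O(\cdot)$ depend only on $C,K,L,N,\kappa$ and on the constants in the assumptions below.

\section{Convergence Analysis}
We begin with the two properties of the weights that the proof uses. Put $\bar A\triangleq A(0)$, which is the same for every layer.

\begin{assumption}[Strongly-connected graph]\label{as:graph}
The matrix $C$ is primitive: some power $C^m$ has only positive entries.\qed
\end{assumption}

\begin{lemma}[Combination matrices]\label{lem:A}
Under Assumption~\ref{as:graph}, there is $\rho\in(0,1)$ such that, for all states $X_1,\dots,X_n$ and all $v$ with $\one^\top v=0$,
\begin{equation}\label{eq:contract}
\|A(X_1)\cdots A(X_n)v\|=O(\rho^n\|v\|).
\end{equation}
Moreover, for every state $W$ and every $z\in\mathbb{R}^M$,
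\begin{equation}\label{eq:lip}
\|A(W)-\bar A\|=O(\|W-z\one^\top\|).
\end{equation}
\end{lemma}
\begin{proof}
The clipped scores in a column are within a factor $N$ of each other, so every weight with $c_{\ell k}>0$ is at least some constant $\varepsilon>0$. If $P$ is a product of $m$ combination matrices, then $P-\varepsilon^m\one\one^\top$ is nonnegative with column sums $1-K\varepsilon^m$. Hence $\|Pv\|_1\le(1-K\varepsilon^m)\|v\|_1$. Each single factor preserves zero sums and does not increase $\|\cdot\|_1$, which gives \eqref{eq:contract}.

For \eqref{eq:lip}, let $D=\|W-z\one^\top\|$. Since weights are bounded, we may assume $D\le\sqrt\kappa/2$. The function $\nu(y)=(\|y\|^2+\kappa)^{1/2}$ is $1$-Lipschitz and at least $\sqrt\kappa$, so
\[
\big|\nu(z^{(p)})/\nu(w_\ell^{(p)})-1\big|\le D/\sqrt\kappa .
\]
Each factor of the product in \eqref{eq:score} lies in $[1,1+4D^2/\kappa]$. The rescaled scores $\nu(z^{(p)})^2b^{(p)}_{\ell k}$ therefore equal $c_{\ell k}+O(D)$ and lie in a fixed compact subset of $(0,\infty)$. The map from scores to weights is Lipschitz there, ignores a common scale, and sends the scores $c_{\ell k}$ to $\bar A$.
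\end{proof}

The conditions on the risks and on the noise are as follows.

\begin{assumption}[Lipschitz gradients]\label{as:lip}
Every $\nabla J_k$ is $\delta$-Lipschitz, where $\delta>0$.\qed
\end{assumption}

\begin{assumption}[Bounded gradients]\label{as:bdd}
$\|\nabla J_k(w)\|\le G$ for all $k$ and $w$.\qed
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
For some $\sigma_k>0$, the errors $\bs_{k,i}=\widehat{\nabla J}_k(\bw_{k,i-1})-\nabla J_k(\bw_{k,i-1})$ obey
\[
\E\{\bs_{k,i}\mid\bW_{i-1}\}=0,\qquad
\E\{\|\bs_{k,i}\|^2\mid\bW_{i-1}\}\le\sigma_k^2 .
\]
\end{assumption}

Here we condition on the whole network, which is how the assumption is used in the appendix of~\cite{LFV}. With $\sigma^2\triangleq K\max_k\sigma_k^2$ and $B^2\triangleq KG^2+\sigma^2$, we obtain
\begin{equation}\label{eq:H}
\E\{\|\bH_i\|^2\mid\bW_{i-1}\}
\le\sum_k\|\nabla J_k(\bw_{k,i-1})\|^2+\sigma^2\le B^2 .
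\end{equation}

\subsection{Network Centroid}
Let $q$ be the probability vector with $\bar Aq=q$, and let $\Pi\triangleq I-q\one^\top$. The columns of $\Pi$ sum to zero.

\begin{lemma}[Centroid weights]\label{lem:phi}
Under Assumption~\ref{as:graph}, the series
\begin{equation}\label{eq:phi}
\bphi_i\triangleq q+\sum_{t\ge i}\bA_i\cdots\bA_{t-1}(\bA_t-\bar A)q
\end{equation}
defines probability vectors with $\bphi_i=\bA_i\bphi_{i+1}$, and $\bA_i\cdots\bA_t\to\bphi_i\one^\top$ as $t\to\infty$. Empty products equal $I$.
\end{lemma}
\begin{proof}
The vectors $(\bA_t-\bar A)q$ are bounded and have zero sum, so the series converges by \eqref{eq:contract}. It telescopes to $\bphi_i=\lim_t\bA_i\cdots\bA_tq$. This limit is a probability vector and satisfies the recursion. Finally, $\bA_i\cdots\bA_t\Pi\to0$ by \eqref{eq:contract}.
\end{proof}

The limit identifies $\bphi_i$ with the weight vector of~\cite{LFV}. The centroid is $\bw_{c,i}\triangleq\bW_i\bphi_i$, and \eqref{eq:rec} gives
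\begin{equation}\label{eq:step}
\bw_{c,i}=\bw_{c,i-1}-\mu\bH_i\bphi_{i-1}.
\end{equation}

\subsection{Network Disagreement and Descent}
Unlike the centroid, the average $\bz_i\triangleq\bW_iq$ is known at time $i$. Define
\[
D_i\triangleq\|\bW_i-\bz_i\one^\top\|=\|\bW_i\Pi\|,\qquad e_i\triangleq\|\bphi_i-q\|.
\]
Let $i_o$ be the first $i\ge0$ with $\rho^{2i}\,\E D_0^2\le\mu^2$. This is the logarithmic transient that also appears in the appendix of~\cite{LFV}. It is zero if the agents start in agreement.

\begin{lemma}[Network disagreement]\label{lem:D}
Under Assumptions~\ref{as:graph}--\ref{as:noise}, $\E D_i^2+\E e_i^2=O(\mu^2)$ for all $i\ge i_o$.
\end{lemma}
\begin{proof}
Iterating \eqref{eq:rec} and using $\one^\top\bA_0\cdots\bA_{i-1}\Pi=0$,
\begin{align*}
\bW_i\Pi={}&(\bW_0-\bz_0\one^\top)\bA_0\cdots\bA_{i-1}\Pi\\
&-\mu\sum_{t=1}^i\bH_t\bA_{t-1}\cdots\bA_{i-1}\Pi .
\end{align*}
Lemma~\ref{lem:A}, applied to this identity and to \eqref{eq:phi}, yields
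\begin{equation}\label{eq:path}
\begin{aligned}
D_i&=O\Big(\rho^iD_0+\mu\sum_{t=1}^i\rho^{i-t}\|\bH_t\|\Big),\\
e_i&=O\Big(\sum_{t\ge i}\rho^{t-i}D_t\Big).
\end{aligned}
\end{equation}
Take $L^2$ norms, using Minkowski's inequality and \eqref{eq:H}.
\end{proof}

As in~\cite{LFV}, descent is established for identical risks.

\begin{assumption}[Common objective]\label{as:iid}
$J_k=J$ for all $k$.\qed
\end{assumption}

\begin{theorem}[Descent relation]\label{thm}
Let Assumptions~\ref{as:graph}--\ref{as:iid} hold, with $\kappa>0$ and $0<\mu\le1/(2\delta K)$. Take any $c_1\in(0,\frac12]$ and put $c_2=\delta\sigma^2/2$. For each $i>i_o$ and $\pi\in(0,1)$, outside an event of probability $O(\sqrt{\pi\mu})$,
\begin{equation}\label{eq:descent}
\E\{J(\bw_{c,i})\mid\bW_{i-1}\}\le J(\bw_{c,i-1})
\end{equation}
whenever \eqref{eq:large} holds. If the noise is uniformly bounded and $\bW_0$ is deterministic, the exceptional event is null for all sufficiently small $\mu$.
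\end{theorem}
\begin{proof}
Drop the index $i-1$, and write $\bH=\bH_i$, $\bx=\bw_{c,i-1}$, $\Delta=J(\bw_{c,i})-J(\bx)$ and $\E'=\E\{\cdot\mid\bW\}$. Set
\[
u\triangleq\|\nabla J(\bz)\|+\delta D,\qquad \bar e\triangleq(\E'e^2)^{1/2}.
\]
Both are functions of $\bW$. Since $\bx-\bz=\bW\Pi\bphi=\bW\Pi(\bphi-q)$, we have $\|\bx-\bz\|\le D\min\{1,e\}$. So the ball of radius $D$ about $\bz$ contains $\bx$ and every $\bw_k$, and $\|\nabla J\|\le u$ on this ball.

By \eqref{eq:step} and Assumption~\ref{as:lip},
\[
\Delta\le-\mu\nabla J(\bx)^\top\bH\bphi+\tfrac12\delta\mu^2\|\bH\|^2 .
\]
Replacing $(\bx,\bphi)$ by $(\bz,q)$ changes the inner product by at most
\[
\delta De\|\bH\|+\|\nabla J(\bz)\|\,e\|\bH\|=ue\|\bH\|,
\]
whose conditional mean is at most $uB\bar e$ by Cauchy--Schwarz. After the replacement, the noise averages out:
\begin{align*}
\E'\{\nabla J(\bz)^\top\bH q\}&=\sum_kq_k\nabla J(\bz)^\top\nabla J(\bw_k)\\
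&\ge(u-\delta D)(u-2\delta D)\ge u^2-3\delta Du .
\end{align*}
Also $\E'\|\bH\|^2\le Ku^2+\sigma^2$ by \eqref{eq:H}. As $\mu\delta K\le\frac12$, we get
\begin{equation}\label{eq:key}
\E'\Delta\le-\tfrac34\mu u^2+\mu ur+\mu^2c_2,\qquad r\triangleq3\delta D+B\bar e .
\end{equation}
Next, $|J(\bx)-J(\bz)|\le uDe$ gives $\E'J(\bx)-J(\bx)\le uD(e+\bar e)$. Add this to \eqref{eq:key}, put $\tilde r=r+D(e+\bar e)/\mu$, and use $u\tilde r\le u^2/4+\tilde r^2$:
\[
\E'J(\bw_{c,i})-J(\bx)\le-\tfrac12\mu u^2+\mu^2c_2+\mu\tilde r^2 .
\]
Since $u\ge\|\nabla J(\bx)\|$, under \eqref{eq:large} the right side is at most $\mu(\tilde r^2-\mu c_2/\pi)$. Lemma~\ref{lem:D} and Cauchy--Schwarz give $\E\tilde r=O(\mu)$. By Markov's inequality, $\tilde r^2>\mu c_2/\pi$ has probability $O(\sqrt{\pi\mu})$. For bounded noise and deterministic $\bW_0$, \eqref{eq:path} bounds $\tilde r$ almost surely by a constant times $\mu$, so this event is null for small $\mu$.
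\end{proof}

The theorem covers the values $c_1=(1-2\mu\delta)/2$ and $c_2=\delta\sigma^2/2$ of~\cite{LFV}. It also holds if $\bA_t$ is evaluated at $\bW_{t+1}$, as in the main text of~\cite{LFV}, or at $\bW_t-\mu\bH_{t+1}$. One only replaces $D_t$ by $D_t+D_{t+1}+\mu\|\bH_{t+1}\|$ in the second line of \eqref{eq:path}.

The exceptional event does not affect the convergence rate. Indeed, \eqref{eq:key} holds almost surely and implies
\begin{equation}\label{eq:mean}
\E'\Delta\le-\tfrac12\mu u^2+\mu^2c_2+\mu r^2,\qquad\E r^2=O(\mu^2).
\end{equation}
If $J$ is bounded below, taking expectations and summing gives
\[
\frac1T\sum_{i=i_o}^{i_o+T-1}\E\|\nabla J(\bw_{c,i})\|^2
\le\frac{2(\E J(\bw_{c,i_o})-\inf J)}{\mu T}+O(\mu).
\]
Here $\E J(\bw_{c,i_o})\le\E J(\bw_{c,0})+\mu i_oGB$ stays bounded as $\mu\to0$. Thus a number of iterations of order $\mu^{-2}$ suffices to reach $O(\mu)$-stationarity in mean square, as concluded in~\cite{LFV}. Relation \eqref{eq:mean} also yields the averaged form of descent.

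\begin{corollary}[Averaged descent]\label{cor}
In the setting of Theorem~\ref{thm}, let $\mathcal G$ be the event \eqref{eq:large}. Whenever $\Pr(\mathcal G)>0$,
\begin{equation}\label{eq:avg}
\E\{J(\bw_{c,i})-J(\bw_{c,i-1})\mid\mathcal G\}\le-\mu^2\frac{c_2}{\pi}+\frac{R(\pi)}{\Pr(\mathcal G)},
\end{equation}
where $R\ge0$ and $\int_0^1R(\pi)\,d\pi=O(\mu^{5/2})$. If $\mathcal G$ is determined by $\bW_{i-1}$, as the argument in~\cite{LFV} presumes, one may take $R(\pi)=O(\mu^3)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

Given $\theta>0$, the right side of \eqref{eq:avg} is therefore negative whenever $\Pr(\mathcal G)\ge\theta$, provided $\pi$ is chosen outside a set of measure $O(\sqrt\mu/\theta)$. This set may depend on $i$ and $\mu$.

\section{Counterexamples}\label{sec:ex}
\subsection{Setup}
We take one scalar layer, $N=2K$ and $c_{\ell k}=1/K$ for all $\ell,k$, so that $q=\one/K$. For $K=2$ the combination matrix is constant, with diagonal entries $1/3$. For $K=3$, each agent keeps weight $1/7$. It splits $6/7$ between the other two in proportion to the clipped values of $1/(w_\ell^2+\kappa)$.

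In the examples with $K=3$, the noise at step one is a vector $\bs$ of independent uniform signs, and there is no later noise. Their starting points vary with $\mu$ within a bounded set. All three examples satisfy Assumptions~\ref{as:graph}--\ref{as:iid}, have noise that is IID across agents, and have $i_o=0$. The constants $c_1,c_2>0$ and $\pi$ are arbitrary but fixed.

\subsection{Results and Discussion}
\subsubsection{The Exceptional Event}
Let $K=2$, $J(w)=-\cos w$ and $\bW_0=0$. Let the noise be IID over agents and time, symmetric and of finite variance, with support consisting of zero and all odd integers. For $\mu\le1$, some odd value of $\bs_{1,1}+\bs_{2,1}$ places $\bw_{c,1}=-\mu(\bs_{1,1}+\bs_{2,1})/2$ at a point $x\in[7,8]$.

Given $\bw_{c,1}=x$, exactly one of the two errors is zero, so the iterates are $2x/3$ and $4x/3$ in some order. The next centroid step has mean $-\mu\sin x\cos(x/3)$ and second moment $O(\mu^2)$. Hence
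\[
\E\{J(\bw_{c,2})\mid\bw_{c,1}=x\}-J(x)=-\mu\sin^2x\cos\tfrac x3+O(\mu^2).
\]
On $[7,8]$ we have $\sin^2x>0.4$ and $\cos(x/3)<-0.6$. So for every small $\mu$, with positive probability, \eqref{eq:large} holds and \eqref{eq:printed} fails. The same computation applies conditionally on $\bW_1$. Switching the noise on later postpones the failure beyond any prescribed time.

\subsubsection{Conditioning on the Centroid}
Let $K=3$, $\kappa=1$ and $J'(w)=\tanh(w-1)$. Start from $\bW_0=z_0\one^\top+\mu v^\top$, where $v=\frac13(2,-1,-1)^\top$ and $z_0\to1$ as $\mu\to0$. Appendix~\ref{app:ex} shows that, for constants $\alpha$ and $\beta>0$,
\begin{equation}\label{eq:leak}
\bw_{c,0}=z_0+\mu^2(\alpha+\beta v^\top\bs)+o(\mu^2).
\end{equation}
Choose $z_0$ so that $J'(z_0+\mu^2(\alpha+\beta))$ is the positive square root of the threshold in \eqref{eq:large}. Now $v^\top\bs=4/3$ for $\bs=(1,-1,-1)^\top$, and $v^\top\bs\le2/3$ otherwise. For small $\mu$, condition \eqref{eq:large} at $i=1$ therefore singles out this one outcome.

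On that outcome, \eqref{eq:step} moves the centroid to the right by $\mu/3+o(\mu)$, which increases $J$. Thus \eqref{eq:printed} fails with probability $1/8$, although the noise is bounded. The left side of \eqref{eq:avg} is positive as well, so the freedom to choose $\pi$ after Corollary~\ref{cor} is also needed.

\subsubsection{The Case $\kappa=0$}
Let $K=3$, $J(w)=\gamma w$ with $0<\gamma\le1$, and $\bW_0=-2\mu\one^\top$. The iterates stay negative, so the weights are defined. Relation \eqref{eq:contract} and Lemma~\ref{lem:phi} remain valid with $\bar A=A(\bW_0)$.

Each agent favors the neighbor closer to zero, which is the larger one. Hence $g_t\triangleq\bW_t(\bA_t-\bar A)q\ge0$, with equality only at consensus. For $t\ge1$,
\[
\bz_{t+1}=\bz_t-\mu\gamma+g_t,\qquad\bw_{c,t+1}=\bw_{c,t}-\mu\gamma .
\]
Since $\bW_t\Pi=\bW_1\bA_1\cdots\bA_{t-1}\Pi\to0$, we have $\bw_{c,t}-\bz_t\to0$, and so $\bw_{c,1}\ge\bz_1+g_1$. By scale invariance, $\E g_1=\mu f(\gamma)$, where $f$ is continuous on $[0,1]$ and $f(0)>0$. Fix $\gamma>0$ with $f(\gamma)>\gamma$. Then, for every $\mu$,
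\[
\E J(\bw_{c,1})-J(\bw_{c,0})\ge\mu\gamma(f(\gamma)-\gamma)>0 .
\]
Here $\bw_{c,0}$ is deterministic and \eqref{eq:large} holds for small $\mu$. Both \eqref{eq:printed} and \eqref{eq:descent} thus fail with probability one.

\appendices
\section{Proof of Corollary~\ref{cor}}\label{app:cor}
We keep the notation of the proof of Theorem~\ref{thm}. Let $\tau(\pi)$ be the square root of the threshold in \eqref{eq:large}, and put $Y=\Delta+\mu^2c_2/\pi$. If an event $\mathcal S$ is determined by $\bW$ and $u\ge\tau(\pi)$ on $\mathcal S$, then \eqref{eq:mean} gives
\[
\E\{Y1_{\mathcal S}\}\le\mu\E r^2=O(\mu^3).
\]
When $\mathcal G$ is determined by $\bW$, take $\mathcal S=\mathcal G$. In general, take $\mathcal S=\{\|\nabla J(\bz)\|\ge\tau(\pi)\}$. Then \eqref{eq:avg} holds with
\[
R(\pi)=\mu\E r^2+\E\{|Y|\,|1_{\mathcal G}-1_{\mathcal S}|\}.
\]
The indicators differ only if $\tau(\pi)$ lies between $\|\nabla J(\bx)\|$ and $\|\nabla J(\bz)\|$, an interval of length at most $\delta De$. Since $J$ is $G$-Lipschitz, $|Y|\le(\mu G\|\bH\|+\mu^2c_2)/\pi$. Differentiation gives $-\tau'(\pi)\ge\sqrt{\mu c_2}/(2\pi)$. Changing variables from $\pi$ to $\tau$,
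\[
\int_0^1R\,d\pi\le O(\mu^3)+\frac{2\delta}{\sqrt{\mu c_2}}\,\E\{(\mu G\|\bH\|+\mu^2c_2)De\}.
\]
By \eqref{eq:H}, $\E\{\|\bH\|^2D^2\}\le B^2\E D^2$. Cauchy--Schwarz and Lemma~\ref{lem:D} now bound the last expectation by $O(\mu^3)$.\qed

\section{Proof of Expansion~\eqref{eq:leak}}\label{app:ex}
On zero-sum vectors, the symmetric matrix $\bar A$ acts as multiplication by $\lambda=-2/7$. Fix $t$ and let $\mu\to0$. The iterates at time $t$ tend to $1$, their gradients tend to $0$, and $\bA_t\to\bar A$. By \eqref{eq:rec}, the vectors $\bm d_t=(\bW_t\Pi)^\top$ satisfy $\bm d_0=\mu v$ and
\[
\bm d_t=\mu\lambda^t\Pi(v-\bs)+o(\mu),\qquad t\ge1.
\]
Clipping is inactive near consensus. Let $h(w)=1/(w^2+1)$, so that $h'(1)/h(1)=-1$. For $\{k,\ell,j\}=\{1,2,3\}$,
\begin{align*}
[\bA_t-\bar A]_{\ell k}&=\frac37\,\frac{h(\bw_{\ell,t})-h(\bw_{j,t})}{h(\bw_{\ell,t})+h(\bw_{j,t})}\\
&=-\frac3{14}(\bw_{\ell,t}-\bw_{j,t})+o(\mu).
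\end{align*}
Thus $(\bA_t-\bar A)q=-\frac3{14}\bm d_t+o(\mu)$. The noise is bounded, so by Lemma~\ref{lem:A} and \eqref{eq:path}, term $t$ of the series for $\bphi_0$ is $O(\mu\rho^t)$. Dominated convergence and $\sum_{t\ge1}\lambda^{2t}=4/45$ give
\[
\bphi_0-q=-\frac{3\mu}{14}\Big(v+\frac4{45}\Pi(v-\bs)\Big)+o(\mu).
\]
Since $\bw_{c,0}=z_0+\mu v^\top(\bphi_0-q)$, expansion \eqref{eq:leak} follows with $\alpha=-7/45$ and $\beta=2/105$.\qed

\end{document}
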